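# A short proof of the randomized approximation of gradients of functions with non-independent variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lamboni showed that the gradient of a function with non-independent variables can be approximated by combining $L$ randomized evaluations of that function. We give a short proof based on the fundamental theorem of calculus in one coordinate, followed by Lagrange interpolation in one variable. It uses no multi-index calculation, no linear system and no Stokes formula. It covers all the perturbations and bandwidths of the original statement, and it yields explicit coefficients and the best possible order of approximation. We exclude only two boundary cases with $L=1$, in which the statement is false. The same argument gives the bias and the mean squared error of the two-point estimator in a few lines.

*Keywords:* Dependent variables, Gradients, Lagrange interpolation, Zero-bias identity

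**AMS**: 26A24, 41A05, 65C05, 65D25.

## 1. Introduction

When the inputs of a model are dependent, its gradient is the classical gradient multiplied by the inverse of a tensor metric ([1]). If only evaluations of the model are available, this gradient must be approximated. Randomized approximations of classical gradients are common in derivative-free optimization, where higher orders are reached by means of kernels ([2, 3, 4]) or of several evaluations along one random direction ([5, 6]).

For dependent gradients, Lamboni [7, Theorem 1] obtained an approximation that allows arbitrary nodes, one bandwidth per input, and independent perturbations with vanishing odd moments. Its proof sorts the terms of a multivariate Taylor series by their moments and removes them by a system of constraints. A second expansion is used for the bias of the two-point estimator.

This paper derives both results from one exact identity. The resulting proof

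- reduces the problem to interpolating an even polynomial of one variable;
- controls the remainder without any condition on the ratios of the bandwidths;
- identifies the exponent that the statement in [7] leaves unspecified.

Section 2 fixes the notation. Section 3 states the results and compares the argument with earlier ones, and Section 4 shows that the order is sharp. The whole proof of the main theorem is in Appendix A, and it uses no result of [7].

## 2. Preliminaries

Fix $\mathbf x\in\mathbb R^d$ and write $\partial_k f$ for the formal partial derivatives of $f:\mathbb R^d\to\mathbb R$. The dependent gradient of [1] is

$$grad(f)(\mathbf x):=G^{-1}\nabla f(\mathbf x),$$

where $G^{-1}=G^{-1}(\mathbf x)$ is the generalized inverse of the tensor metric. Here it may be any fixed matrix. Products and powers of vectors, and absolute values of matrices, are taken entrywise. We write $\mathbf e_k$ for the coordinate vectors and $\mathbf 1$ for the vector of ones.

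Let $T_{\mathbf y}$ be the Taylor polynomial of $f$ at $\mathbf y$, with terms of degree at most $\alpha-1$. As in [7], $f\in\mathcal H_\alpha$ means that

$$|f(\mathbf z)-T_{\mathbf y}(\mathbf z)|\le M_\alpha\|\mathbf z-\mathbf y\|_2^\alpha\qquad\text{for all }\mathbf y,\mathbf z\in\mathbb R^d. \tag{1}$$

For $\alpha\ge2$, such a function is differentiable everywhere, with $\nabla f(\mathbf y)=\nabla T_{\mathbf y}(\mathbf y)$.

The perturbation $\mathbf V=(V_1,\dots,V_d)$ has independent components with finite moments, zero odd moments and variance $\sigma^2>0$. Every monomial of odd degree in $\mathbf V$ then has mean zero, because one of its exponents is odd. Put $\mathbf R:=\mathbf V/\sigma$.

Given real nodes $\beta_1,\dots,\beta_L$, real coefficients $C_1,\dots,C_L$ and bandwidths $\mathbf h\in(0,\infty)^d$, define

$$\mathbf S:=\sum_{\ell=1}^L C_\ell\,\mathbb E\left[f(\mathbf x+\beta_\ell\mathbf h\mathbf V)\frac{\mathbf V\mathbf h^{-1}}{\sigma^2}\right].$$

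We keep the following assumption of [7], which serves only to bound $\mathbf h$.

Assumption (A1): $|\beta_\ell|h_j\sigma\le1/2$ for all $\ell$ and $j$.

Constants in $\mathcal O(\cdot)$ may depend on all the data except $\mathbf h$.

## 3. Main results

We first treat the order of approximation of $G^{-1}\mathbf S$, and then the error of its Monte Carlo estimator.

### *3.1. Stochastic expression of the dependent gradient*

Let $U\sim\mathcal U(0,1)$ be independent of $\mathbf V$, and let $\mathbf W_k$ be the vector $\mathbf V$ with $V_k$ replaced by $UV_k$. The proof concerns the function of one variable

$$\psi_k(t):=\mathbb E\left[R_k^2\,\partial_kf(\mathbf x+t\mathbf h\mathbf W_k)\right].$$

Its value at $0$ is $\partial_kf(\mathbf x)$, and the randomized evaluations of $f$ turn out to give its values at the nonzero nodes. It is therefore enough to interpolate.

Let $m$ be the number of distinct nonzero values among $\beta_1^2,\dots,\beta_L^2$. Relabel the nodes so that these values are $\beta_1^2,\dots,\beta_m^2$, and set

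$$C_\ell:=\frac1{\beta_\ell}\prod_{j\le m,\ j\ne\ell}\frac{\beta_j^2}{\beta_j^2-\beta_\ell^2}\quad(\ell\le m),\qquad C_\ell:=0\quad(\ell>m). \tag{2}$$

For $m\ge1$, Lagrange's formula in the variable $t^2$ reads

$$\sum_{\ell=1}^LC_\ell\beta_\ell\,p(\beta_\ell)=p(0)\qquad\text{for every even polynomial $p(t)$ of degree less than }2m. \tag{3}$$

**Theorem 1.** *Let $f\in\mathcal H_\alpha$ with $\alpha\ge2$. For any coefficients,*

$$S_k=\sum_{\ell=1}^LC_\ell\beta_\ell\,\psi_k(\beta_\ell),\qquad k=1,\dots,d. \tag{4}$$

*If $m\ge1$ and (A1) holds, then the coefficients (2), or any others satisfying (3), give*

$$grad(f)(\mathbf x)=G^{-1}\mathbf S+\mathcal O\left(\|\mathbf h\|_2^{\min(2m,\,\alpha-1)}\right)\mathbf 1. \tag{5}$$

*Proof.* See Appendix A. □

Condition (3) is equivalent to $\sum_\ell C_\ell\beta_\ell^r=\delta_{1,r}$ for $r=1,3,\dots,2m-1$. Thus Theorem 1 also covers coefficients obtained from these constraints, as in [7]. The main theorem of [7] is the following special case.

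**Corollary 1.** *Let $f\in\mathcal H_\alpha$ with $\alpha\ge2L$, let the nodes be distinct, and let (A1) hold. If $L=1$, assume also that $\beta_1\ne0$ and $\alpha\ne2$. With the coefficients (2), there is $\alpha_1\in\{1,\dots,L\}$ such that*

$$grad(f)(\mathbf x)=G^{-1}\mathbf S+\mathcal O\left(\|\mathbf h\|_2^{2\alpha_1}\right)\mathbf 1.$$

*One may take $\alpha_1=L$ when $\alpha\ge2L+1$ and the $|\beta_\ell|$ are distinct and nonzero.*

*Proof.* The hypotheses give $1\le m\le L$. For $\alpha\ge3$, take $\alpha_1=\min(m,\lfloor(\alpha-1)/2\rfloor)$. The remaining case, $L=1$ and $2<\alpha<3$, is degenerate. The Taylor polynomials in (1) are then affine, so inequality (A.1) of Appendix A makes $\nabla f$ Hölder continuous with exponent $\alpha-1>1$. Hence $\nabla f$ is constant, and the error is zero by (4). □

The two exclusions for $L=1$ are not stated in [7]. Section 4 shows that both are necessary.

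### *3.2. Links to earlier proofs*

The proof in [7, Appendix A] expands $f$ in multi-indices and determines which of them give a nonzero moment. It then isolates the first-order term and cancels higher terms by Vandermonde constraints. The remainder is not estimated there. Applying (1) to it gives $\mathcal O(\|\mathbf h\|_2^\alpha/h_k)$ in coordinate $k$, which is unbounded as $h_k\to0$ with the other bandwidths fixed. The directional expansions of Pachal, Bhatnagar and Prashanth [5] use a single bandwidth, so this difficulty does not arise for them.

In (4), the factor $1/h_k$ cancels before any approximation is made. The required derivative is simply $\psi_k(0)$, so no surviving monomials have to be listed. The coefficients are read from Lagrange's formula.

The closest arguments are those of Akhavan, Chzhen, Pontil and Tsybakov [4, Lemma 6] and of Loginov et al. [6, Lemma C.3]. They express the mean of the estimator through averages of the gradient over balls, and then cancel Taylor terms with a kernel or a finite stencil. The plan of averaging the gradient before expanding it comes from this line of work. Its ball averages arise from Stokes' theorem, with spherical directions and a single bandwidth, so those lemmas do not cover Corollary 1. Here an integral over a segment replaces Stokes' theorem, and it applies to every admissible law, including discrete ones.

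The identity behind (4) is also known. It is the zero-bias identity of Goldstein and Reinert [8] in one coordinate, with the zero-bias law written as a uniform multiple of the square-biased law (see [9]). The interpolation step is Richardson extrapolation. Our contribution is to combine these ideas into a short and complete proof of the theorem of [7].

### *3.3. Bias and mean squared error of the estimator*

Take $L=2$, $\beta_1=-\beta_2=1$ and $C_1=-C_2=1/2$. For independent copies $\mathbf V_1,\dots,\mathbf V_N$ of $\mathbf V$, the estimator is

$$\widehat{\mathbf g}:=\frac1N\sum_{i=1}^N\frac{f(\mathbf x+\mathbf h\mathbf V_i)-f(\mathbf x-\mathbf h\mathbf V_i)}{2\sigma^2}\,G^{-1}(\mathbf V_i\mathbf h^{-1}).$$

Let $\Lambda$ be any constant such that $|\partial_kf(\mathbf y)-\partial_kf(\mathbf z)|\le\Lambda\|\mathbf y-\mathbf z\|_1$ for all $k,\mathbf y,\mathbf z$. For $s=1,2$, define

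$$B_s:=\big\|\mathbb E[\widehat{\mathbf g}]-grad(f)(\mathbf x)\big\|_s,\qquad K_s:=\big\|\,|G^{-1}|\,\mathbb E[\mathbf R^2\|\mathbf R\|_2]\,\big\|_s,$$

and put $K_4:=\mathbb E\left[\|G^{-1}(\mathbf R\mathbf h^{-1})\|_2^2\,\|\mathbf R^2\|_2\right]$.

**Theorem 2.** *Let $f\in\mathcal H_2$. Then $\Lambda=2M_2$ is admissible, and $B_s\le\sigma\Lambda K_s\|\mathbf h\|_2$ for every admissible $\Lambda$. If also $f\in\mathcal H_1$, then*

$$\mathbb E\left[\|\widehat{\mathbf g}-grad(f)(\mathbf x)\|_2^2\right]\le B_2^2+\frac{M_1^2K_4\|\mathbf h^2\|_2}{N}. \tag{6}$$

*When $V_k\sim\mathcal U(-\xi,\xi)$ for all $k$, we also have*

$$B_s\le M_2\,\xi\,\big\|\,|G^{-1}|\mathbf 1\big\|_s\|\mathbf h\|_1,\qquad K_4\le3\sqrt d\;\mathbb E\left[\|G^{-1}(\mathbf R\mathbf h^{-1})\|_2^2\right]. \tag{7}$$

*Proof.* See Appendix B. □

Equal bandwidths $h_k=h=\mathcal O(N^{-1/2})$ give the rate $\mathcal O(N^{-1})$. For instance, with uniform perturbations, $G=I$ and $\xi=d^{-3/2}$, the bound is $M_2^2h^2+3d^2M_1^2/N$.

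**Remark 1.** These are the bounds of [7, Corollaries 1–2 and Theorem 2], with three points made explicit.

1. In [7, Appendix B], the constant $M_2$ bounds the second derivatives, so it plays the role of $\Lambda$.
2. The condition $f\in\mathcal H_1$ is needed for $M_1$ to be finite. It does not follow from $f\in\mathcal H_2$, as $f(y)=y^2$ shows.
3. Our $K_s$ and $K_4$ are evaluated at $\mathbf R=\mathbf V/\sigma$, as in the proofs of [7]. The statements there take infima over all standardized laws, which is not valid for a general $\mathbf V$. For $d=1$, $G=1$, $f(y)=y$ and Gaussian $V$, the mean squared error is $2/N$, whereas the infima would give $1/N+\mathcal O(h^2)$.

## 4. Test functions and sharpness of the order

Take $d=1$, $x=0$, $G=1$ and an integer $\alpha\ge2L$. We exhibit $f\in\mathcal H_\alpha$ for which no coefficients independent of $h$ give an error $o(h^{\min(2m,\alpha-1)})$. Since $m\le L$, there are two cases.

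If $\alpha\ge2m+1$, let $f(y)=\sum_{j=0}^m y^{2j+1}$. Then

$$S=\sum_{j=0}^m h^{2j}\,\frac{\mathbb E[V^{2j+2}]}{\sigma^2}\sum_{\ell=1}^L C_\ell\beta_\ell^{2j+1}.$$

An error $o(h^{2m})$ would force the equality in (3) for all even polynomials of degree at most $2m$. It fails for $p(t)=\prod_{j\le m}(t^2-\beta_j^2)$, because $\beta_\ell p(\beta_\ell)=0$ for every $\ell$ while $p(0)\ne0$. With $m=0$, this covers the excluded case $L=1$, $\beta_1=0$.

If $\alpha=2m$, let $f(y)=\sum_{j=0}^{m-1}y^{2j+1}+y^{2m-1}|y|$. Its derivative of order $2m-1$ is Lipschitz, so $f\in\mathcal H_{2m}$. Comparing powers of $h$ again, an error $o(h^{2m-1})$ would force both (3) and

$$\sum_{\ell=1}^L C_\ell\beta_\ell|\beta_\ell|^{2m-1}=0.$$

Let $P$ be the polynomial of degree less than $m$ that agrees with $z^{m-1/2}$ at $\beta_1^2,\dots,\beta_m^2$. Applying (3) to $P(t^2)$ gives $P(0)=0$, so $z^{m-1/2}-P(z)$ has $m+1$ zeros in $[0,\infty)$. By Rolle's theorem, its $m$-th derivative vanishes at some $z>0$. This is impossible, since that derivative is a nonzero multiple of $z^{-1/2}$. With $m=1$, the function $y+y|y|$ covers the excluded case $L=1$, $\alpha=2$.

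## 5. Conclusion

In each coordinate, the mean of a weighted randomized evaluation is exactly a multiple of an average of the corresponding partial derivative. The approximation theorem of [7] then follows by interpolation in one variable, with the sharp order and for unequal bandwidths. The bias bounds for 2-smooth functions follow from the same identity, with no further expansion.

## Appendix A Proof of Theorem 1

Fix $k\in\{1,\dots,d\}$.

*Differentiating (1).* For all $\mathbf x,\mathbf y\in\mathbb R^d$,

$$|\partial_kf(\mathbf y)-\partial_kT_{\mathbf x}(\mathbf y)|\le c_\alpha M_\alpha\|\mathbf y-\mathbf x\|_2^{\alpha-1}. \tag{A.1}$$

This is a classical property of Hölder classes, and we recall its proof. Put $r=\|\mathbf y-\mathbf x\|_2$, which we may assume positive. By (1), the polynomial $q(s):=(T_{\mathbf y}-T_{\mathbf x})(\mathbf y+sr\mathbf e_k)$ is bounded by $(1+2^\alpha)M_\alpha r^\alpha$ on $[-1,1]$. The linear form $q\mapsto q'(0)$ is bounded on the finite-dimensional space of polynomials of degree at most $\alpha-1$. Since $|q'(0)|/r$ is the left side of (A.1), the inequality follows. In particular, $\partial_kf$ is continuous. Both $f$ and $\partial_kf$ have polynomial growth, so all the expectations below exist.

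*The identity.* Let $\mathbf V'$ be $\mathbf V$ with $V_k$ replaced by $0$. By the fundamental theorem of calculus,

$$f(\mathbf x+t\mathbf h\mathbf V)=f(\mathbf x+t\mathbf h\mathbf V')+th_kV_k\int_0^1\partial_kf\big(\mathbf x+t\mathbf h(\mathbf V'+uV_k\mathbf e_k)\big)\,du.$$

Multiply by $V_k/(\sigma^2h_k)$ and take expectations. The first term on the right disappears, because $V_k$ is centered and independent of $\mathbf V'$. The second becomes $t\psi_k(t)$. Taking $t=\beta_\ell$ and summing with the coefficients $C_\ell$ proves (4).

*Interpolation.* Let $Q_j(\mathbf u)$ be the homogeneous part of degree $j$ of the polynomial $\partial_kT_{\mathbf x}(\mathbf x+\mathbf u)$. Since $\|\mathbf h\mathbf W_k\|_2\le\|\mathbf h\|_2\|\mathbf V\|_2$, inequality (A.1) gives, for each fixed $t$,

$$\psi_k(t)=\sum_j t^j\,\mathbb E\left[R_k^2\,Q_j(\mathbf h\mathbf W_k)\right]+\mathcal O\left(\|\mathbf h\|_2^{\alpha-1}\right).$$

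In this finite sum, the terms with odd $j$ vanish: given $U$, they involve only monomials of odd degree in $\mathbf V$. The terms with $j\ge2m$ are $\mathcal O(\|\mathbf h\|_2^{2m})$, as $\mathbf h$ is bounded. The remaining terms form an even polynomial $p(t)$ of degree less than $2m$, with $p(0)=\partial_kf(\mathbf x)$. By (4) and (3),

$$S_k-\partial_kf(\mathbf x)=\sum_{\ell=1}^LC_\ell\beta_\ell\big(\psi_k(\beta_\ell)-p(\beta_\ell)\big)=\mathcal O\left(\|\mathbf h\|_2^{\min(2m,\,\alpha-1)}\right).$$

Multiplying by $G^{-1}$ gives (5). □

## Appendix B Proof of Theorem 2

First, a mollification $f_\varepsilon$ of $f$ satisfies (1) with $\alpha=2$ and the same $M_2$. The eigenvalues of its Hessian therefore lie in $[-2M_2,2M_2]$. Letting $\varepsilon\to0$ shows that $\nabla f$ is $2M_2$-Lipschitz in the Euclidean norm, so $\Lambda=2M_2$ is admissible.

Next, $\mathbb E[\widehat{\mathbf g}]=G^{-1}\mathbf S$, and (4) reads $S_k=\frac12(\psi_k(1)+\psi_k(-1))$. Hence

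$$|S_k-\partial_kf(\mathbf x)|\le\Lambda\,\mathbb E\left[R_k^2\|\mathbf h\mathbf W_k\|_1\right]\le\sigma\Lambda\|\mathbf h\|_2\,\mathbb E\left[R_k^2\|\mathbf R\|_2\right].$$

Multiplying by $|G^{-1}|$ gives the general bound on $B_s$. In the uniform case, $\mathbb E[R_k^2|(\mathbf W_k)_j|]$ equals $\xi/2$ for $j\ne k$ and $3\xi/8$ for $j=k$. With $\Lambda=2M_2$, the middle expression is thus at most $M_2\xi\|\mathbf h\|_1$. Also $R_j^2\le3$, so $\|\mathbf R^2\|_2\le3\sqrt d$. This proves (7).

Finally, if $f\in\mathcal H_1$, the summand of $\widehat{\mathbf g}$ associated with $\mathbf V$ has norm at most $M_1\|\mathbf h\mathbf R\|_2\|G^{-1}(\mathbf R\mathbf h^{-1})\|_2$. The Cauchy–Schwarz inequality gives $\|\mathbf h\mathbf R\|_2^2\le\|\mathbf h^2\|_2\|\mathbf R^2\|_2$. By independence, the total variance of $\widehat{\mathbf g}$ is at most $M_1^2K_4\|\mathbf h^2\|_2/N$. Adding the squared bias proves (6). □
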